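# The Exact Price of Single-Policy Coverage in Offline Reinforcement Learning for Undercomplete POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what exploration is worth in offline reinforcement learning (RL) for undercomplete partially observable Markov decision processes (POMDPs). Suppose the behavior policy covers the latent states of an optimal policy, covers its actions up to a factor $C$, and tries every action with probability at least $\xi\ge0$. In a fully observed process the regret is of order $N^{-1/2}$ for $N$ episodes, whatever $\xi$ is. We show that in a POMDP with undercompleteness constant $\gamma$ the minimax regret is
$$\min\big\{N^{-\kappa},(\xi N)^{-1/2}\big\},\qquad \frac1\kappa=1+\frac{2\log C}{\log\big(\gamma^2/(\gamma^2-1)\big)},$$
up to factors polynomial in the problem size, once that size may grow like $\log N$. This holds for $C>2$, $C\ge(\gamma+1)/(\gamma-1)$ and $\xi$ below a constant, and over a wider range when $\xi=0$. Actions known in advance to be suboptimal are therefore needed for the parametric rate. They are what makes the previous observation a relevant instrumental variable.

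## 1. Introduction

The appeal of pessimism in offline RL is that the data need to cover only one good policy. In a Markov decision process (MDP), a dataset that covers the state-action pairs of an optimal policy yields regret of order $N^{-1/2}$, even if no other pair is ever tried (Jin et al., 2021; Rashidinejad et al., 2021). This matters when bad actions are too dangerous to log.

Guo et al. (2022) brought pessimism to undercomplete POMDPs. They use the previous observation as an instrumental variable and obtain the rate $N^{-1/2}$. Their coverage condition on latent states involves only the optimal policy. Their condition on actions does not: their analysis uses a positive lower bound on the probability of every action after every history. This raises the following question.

*Does offline RL in a POMDP need data on choices that the optimal policy never makes, and exactly how much are those data worth?*

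We show that they are needed, and we determine their value. Let $\xi$ be the exploration probability. Up to factors polynomial in the problem size, the number of episodes necessary and sufficient for an $\epsilon$-optimal policy is
$$\min\big\{\epsilon^{-1/\kappa},\ \xi^{-1}\epsilon^{-2}\big\}.$$
For example, $\gamma=2$ and $C=3$ give $1/\kappa\approx8.64$. For large $\gamma$, $1/\kappa\sim2\gamma^2\log C$. Exploration does not improve the worst-case rate until $\xi$ reaches about $N^{2\kappa-1}$, and beyond that point the effective sample size is $\xi N$. Without exploration, the MDP rate fails for every $\gamma>1$ and $C\ge2$.

One algorithm attains both regimes without knowing the behavior policy or any coverage constant. To our knowledge, no exact minimax exponent was previously known for offline RL in undercomplete POMDPs under single-policy coverage.

Earlier work is discussed in §1.1 and notation is fixed in §1.2. The model is in §2 and the algorithm in §3. We state the upper and lower bounds in §4 and prove the upper bound in §5 from lemmas. The appendices contain all remaining proofs.

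### 1.1. Related Work

**POMDPs.** Undercomplete POMDPs can be learned online from $\widetilde O(1/\epsilon^2)$ episodes (Jin et al., 2020; Liu et al., 2022; Cai et al., 2022). Offline, Guo et al. (2022) is our starting point, and the $(\xi N)^{-1/2}$ half of our upper bound adapts their instrument argument. Our error decomposition uses observable operators (Jaeger, 2000), as in Jin et al. (2020), Liu et al. (2022) and Zhang & Jiang (2025).

**Causal Inference.** Proxy and future-dependent methods assume that the logged past is informative about the latent state, through a rank condition or belief coverage (Lu et al., 2022; Uehara et al., 2023; Zhang & Jiang, 2024; 2025). We make no such assumption.

The closest rate to ours is due to Hu & Wager (2023). They evaluate memoryless policies under overlap $C$ and mixing time $t_0$, and find the minimax error exponent $1/(2+t_0\log C)$. We assume no mixing. Replacing $t_0$ by the forgetting time of the filter also gives the wrong exponent for our problem, as we explain in §5.

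**Offline RL.** Our algorithm is pessimistic maximum likelihood (Uehara & Sun, 2022). The contribution is its sharp analysis and the matching lower bound. Zhu & Lu (2026) relax coverage of histories by covering the belief space. Jajoo (2026) and Luo et al. (2026) use reset actions to prove exponential lower bounds for multi-step revealing models with history-dependent logging. We also use resets, but our instances are single-step revealing and both policies are memoryless.

**Filter Stability.** Golowich et al. (2022) proved that informative observations make the Bayes filter forget its prior, at rate $1-\Omega(\gamma^{-4})$ per step in our notation. We borrow their comparison of the filter with a finite-window filter. An exact exponent requires the exact rate, in a fractional moment, which we prove in §4.1. Measuring forgetting by an exterior product goes back at least to Atar & Zeitouni (1997).

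### 1.2. Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_1$ for the $\ell^1$ or $L^1$ norm. Integrals over discrete variables are sums. Inequalities between vectors are entrywise. For nonnegative densities, $\mathsf H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. We set $1/0=\infty$.

## 2. Preliminary

An episodic POMDP has horizon $H$, a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, and an arbitrary $\sigma$-finite observation space $\mathcal O$. A parameter $\theta$ specifies the initial distribution $\mu_1^\theta$, the transitions $\mathcal T_h^\theta(s'|s,a)$ and the emission densities $\mathcal E_h^\theta(o|s)$. The true parameter $\theta^*$ lies in a known class $\Theta$. Objects without a parameter superscript refer to $\theta^*$. The rewards $r_h(o,a)\in[0,1]$ are known.

Let $\tau_h=(o_1,a_1,\dots,o_{h-1},a_{h-1})$. A policy draws $a_h\sim\pi_h(\cdot|\tau_h,o_h)$, and is *memoryless* if it ignores $\tau_h$. We write $P_\theta^\pi$ for the density of an episode, $\mathcal J(\theta,\pi)$ for the expected total reward, and $\mu_h^\pi$ for the true distribution of $s_h$.

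The dataset consists of $N$ independent episodes $\tau^1,\dots,\tau^N$ from a behavior policy $\bar\pi$. With $\pi^*$ optimal among all policies,
$$\mathrm{Regret}(\pi)=\mathcal J(\theta^*,\pi^*)-\mathcal J(\theta^*,\pi).$$

### 2.1. Undercomplete POMDP

We use the model of Guo et al. (2022) with finitely many latent states.

**Assumption 2.1 (Linear Emission).** There are $d$ known integrable functions on $\mathcal O$ whose span contains $\mathcal E_h^\theta(\cdot|s)$ for all $\theta,h,s$.

Define $(\mathbb O_h^\theta f)(o)=\sum_s\mathcal E_h^\theta(o|s)f(s)$ for $f\in\mathbb R^S$.

**Assumption 2.2 (Undercompleteness).** There is $\gamma>1$ such that every $\mathbb O_h^\theta$ has a left inverse $(\mathbb U_h^\theta g)(s)=\int u_h^\theta(s,o)g(o)\,do$ with $\sum_s|u_h^\theta(s,o)|\le\gamma$ for all $o$.

In particular, $\|\mathbb U_h^\theta g\|_1\le\gamma\|g\|_1$ and $S\le d$. For $h<H$ define
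$$B_h^\theta(o,a)f=\sum_s\mathcal T_h^\theta(\cdot|s,a)\,\mathcal E_h^\theta(o|s)f(s).$$
At the last step let $B_H^\theta(o,a)f=(\mathbb O_H^\theta f)(o)\in\mathbb R$, and set $\mathbb O_{H+1}^\theta=\mathbb U_{H+1}^\theta=1$.

For a window $w=(o_t,a_t,\dots,o_{h-1},a_{h-1})$, let $B_w^\theta=B^\theta_{h-1}(o_{h-1},a_{h-1})\cdots B^\theta_t(o_t,a_t)$. Let $\pi(w|\tau_t)$ be the product of the action probabilities along $w$. Then
$$\int\pi(w|\tau_t)\,\|B_w^\theta f\|_1\,dw\le\|f\|_1,\tag{2.1}$$
with equality for $f\ge0$.

The episode density is $P_\theta^\pi(\tau)=\pi(\tau)p_\theta(\tau)$, where $p_\theta(\tau)=B_\tau^\theta\mu_1^\theta$. The *belief* $b_h$ is the conditional distribution of $s_h$ given $\tau_h$. Given $\tau_t$, the window $w$ has density $\pi(w|\tau_t)\|B_wb_t\|_1$, and $b_h=B_wb_t/\|B_wb_t\|_1$.

## 3. Algorithm

### 3.1. Relevance of the Instrument

The previous observation is a useful instrument because of the identity
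$$q(s)\,\mathcal T_h(\cdot|s,a)=\int u_h(s,o)\,B_h(o,a)q\,do,\qquad q\in\mathbb R^S,\tag{3.1}$$
which follows from $\mathbb U_h\mathbb O_h=I$. It says that the beliefs obtained by varying $o$ span the transitions out of every covered state.

In (3.1), the observation varies while the action is held fixed. A good policy usually changes its action when the observation changes. The identity therefore uses pairs $(o,a)$ that such a policy never produces. When those pairs are absent from the data, one past observation may be an irrelevant instrument. We use the likelihood of whole episodes, which draws on windows of every length at once.

### 3.2. Pessimistic Maximum Likelihood

For $\delta\in(0,1)$, set
$$\beta=HS(SA+d)\log(18HdN)+\log(2e/\delta).$$

**Algorithm 1.**

1. Form $\widehat\Theta=\big\{\theta\in\Theta:\sum_n\log p_\theta(\tau^n)\ge\sup_{\theta'\in\Theta}\sum_n\log p_{\theta'}(\tau^n)-\beta\big\}$.
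2. Return a policy $\widehat\pi$ that maximizes $\inf_{\theta\in\widehat\Theta}\mathcal J(\theta,\pi)$ to within $1/N$.

The algorithm uses no action probabilities. Our results are statistical, and we do not claim that either step is computationally efficient.

## 4. Theory

We first develop the main analytical tool in §4.1, and then state the bounds in §4.2. Throughout,
$$\rho=\sqrt{1-\gamma^{-2}}.$$

### 4.1. Wedge Potential

For nonnegative $f,g\in\mathbb R^S$, define
$$W(f,g)=\sum_{s,s'}|f(s)g(s')-f(s')g(s)|.$$
This is homogeneous of degree one in each argument. For probability vectors, summing over $s'$ inside the absolute value gives
$$\|f-g\|_1\le W(f,g)\le2.\tag{4.1}$$

**Lemma 4.1.** *Let $D_o=\mathrm{diag}(\mathcal E_h(o|\cdot))$. Under Assumption 2.2, for all $f,g\ge0$,*
$$\int\sqrt{W(D_of,D_og)}\,do\le\rho\sqrt{W(f,g)}.$$

*Proof.* Deferred to §A.1. □

Transitions cannot increase $W$, so the contraction accumulates along a window.

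**Lemma 4.2.** *Under Assumption 2.2, for every policy $\pi$, history $\tau_t$, vectors $f,g\ge0$ and window length $\ell\le H-t$,*
$$\int\pi(w|\tau_t)\sqrt{W(B_wf,B_wg)}\,dw\le\rho^\ell\sqrt{W(f,g)}.$$

*Proof.* Deferred to §A.2. □

### 4.2. Main Theorems

We separate coverage of the optimal policy from exploration.

**Assumption 4.3 (Coverage).** There are constants $C,\overline C\ge1$ and $\xi\ge0$, and functions $\lambda_h(a|o)$, such that for all $h,\tau_h,o,a$:

1. $\pi_h^*(a|\tau_h,o)/C\le\lambda_h(a|o)\le\bar\pi_h(a|\tau_h,o)$;
2. $\mu_h^{\pi^*}\le\overline C\mu_h^{\bar\pi}$;
3. $\bar\pi_h(a|\tau_h,o)\ge\xi$.

If either policy is memoryless, condition 1 is the usual overlap condition $\pi^*\le C\bar\pi$. Condition 2 is the latent coverage condition of Guo et al. (2022). Condition 3 is vacuous when $\xi=0$. In an MDP, conditions 1 and 2 give single-policy concentrability $C\overline C$, and hence the rate $N^{-1/2}$.

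Define
$$m=\frac{\log C}{\log(1/\rho^2)},\qquad \kappa=\frac1{\max\{1+2m,\ 2+m\}}.\tag{4.2}$$
Thus $C=\rho^{-2m}$, and $\kappa=1/(1+2m)$ whenever $C\ge\gamma^2/(\gamma^2-1)$.

**Theorem 4.4 (Upper Bound).** *Under Assumptions 2.1, 2.2 and 4.3, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Regret}(\widehat\pi)\le c_0H^2\gamma C\overline C\cdot\min\Big\{H\sqrt{SC}\Big(\frac\beta N\Big)^\kappa,\ \gamma\sqrt{\frac{A\beta}{\xi N}}\Big\},$$
*where $c_0$ is an absolute constant.*

*Proof.* Given in §5. □

The proof does not use the optimality of $\pi^*$, so the same bound holds against any covered policy.

**Theorem 4.5 (Lower Bound).** *Fix $\gamma>1$ and $C\ge2$. There is $c=c(\gamma,C)>0$ with the following property. Let $N\ge2$ and $0\le\xi\le\min\{1/4,\,1/C,\,1-2/C\}$. In each case below, there are two models and a common memoryless $\bar\pi$ satisfying Assumptions 2.1, 2.2 and 4.3 with*
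$$A=3,\qquad\overline C=16,\qquad H\le4+\log_2N,\qquad S=d\le3H,$$
*such that every algorithm, even one that knows the pair and $\bar\pi$, has expected regret on one of the two models at least*

*(a) $c\,(\log N)^{-2}\min\{N^{-1/(1+2m)},(\xi N)^{-1/2}\}$, if $\xi=0$ or $C\ge(\gamma+1)/(\gamma-1)$;*

*(b) $c\,N^{-1/(2+m')}$, if $\xi=0$. Here $m'=\log(Cp)/\log\frac1{1-p}>0$ and $p=(1+1/\gamma)/2$.*

*Proof.* Deferred to §B.1–B.4. □

To combine the theorems, let $n_N$ satisfy $n_N/\log N\to\infty$ and $n_N=N^{o(1)}$. Let $\mathfrak R_N$ be the minimax expected regret over problems that satisfy our assumptions with the given $\gamma,C,\xi$ and with $H,S,A,d,\overline C\le n_N$.

**Corollary 4.6 (Exact Rate).** *Fix $\gamma>1$ and $C\ge2$. If $\xi=0$ and $C\ge\gamma^2/(\gamma^2-1)$, then $\mathfrak R_N=N^{-\kappa+o(1)}$. If $C\ge(\gamma+1)/(\gamma-1)$, then uniformly over the range of $\xi$ in Theorem 4.5,*
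$$\mathfrak R_N=N^{o(1)}\min\big\{N^{-\kappa},(\xi N)^{-1/2}\big\}.$$

*Proof.* Since $(\gamma+1)/(\gamma-1)\ge\gamma^2/(\gamma^2-1)$, we have $m\ge1$ in both cases. Apply Theorem 4.4 with $\delta=1/N$, and Theorem 4.5(a). □

The horizon has to grow in this statement, because at a fixed horizon one can obtain $N^{-1/2}$ with a constant exponential in $H$. The corollary gives the best rate among guarantees that are polynomial in the problem size.

Two ranges with $C\ge2$ remain unmatched, both at $\gamma<3$.

- If $\xi=0$ and $m<1$, the exponent lies between $1/(2+m)$ and $1/(2+m')$. It is thus strictly below $1/2$, and $m'/m\to1$ as $\gamma\downarrow1$.
- If $C<(\gamma+1)/(\gamma-1)$, we do not determine the dependence on $\xi>0$.

The construction also bears on the general linear POMDPs of Guo et al. (2022). There the transitions lie in the span of known densities $\psi$, and $\mathbb U_h\mathbb O_hf=f$ is required only on that span.

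**Proposition 4.7.** *For that class, the bound of Theorem 4.5(a) with $C=3$ and $\xi=0$ holds even when $\bar\pi$ is uniform over the three actions. The horizon and all feature dimensions are $O(\log N)$, and $\overline C=16$.*

*Proof.* Deferred to §B.5. □

In their §A.2.2, Guo et al. enlarge $\psi$ to contain the inverse transitions and continue to assume undercompleteness on the larger span. This is automatic in our setting. Proposition 4.7 shows that in general it is a substantive assumption, without which the rate $N^{-1/2}$ can fail.

## 5. Proof of Theorem 4.4

The first step is a standard likelihood bound.

**Lemma 5.1.** *With probability at least $1-\delta$, we have $\theta^*\in\widehat\Theta$, and every $\theta\in\widehat\Theta$ satisfies $\mathsf H^2(P_\theta^{\bar\pi},P_{\theta^*}^{\bar\pi})\le8\beta/N$.*

*Proof.* Deferred to §C.1. □

Next we express the error of a model through seminorms of the true belief. A seminorm $e$ on $\mathbb R^S$ is *normalized* if $e(f)\le\|f\|_1$ for all $f$.

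**Lemma 5.2 (Error Decomposition).** *Let $\theta\in\Theta$ and $D=\mathsf H(P_\theta^{\bar\pi},P_{\theta^*}^{\bar\pi})$. There are normalized seminorms $e_1,\dots,e_H$ such that $\mathbb E_{\bar\pi}[e_h(b_h)^2]\le16D^2$ and*
$$\|P_\theta^{\pi^*}-P_{\theta^*}^{\pi^*}\|_1\le2\gamma D+2\gamma C\sum_{h\in[H]}\mathbb E_{\pi^*}[e_h(b_h)].$$

*Proof.* Deferred to §C.2. □

The central step moves a bound on a seminorm from $\bar\pi$ to $\pi^*$.

**Lemma 5.3 (Change of Policy).** *Let $e$ be a normalized seminorm with $\mathbb E_{\bar\pi}[e(b_h)^2]\le\varepsilon$, where $\varepsilon>0$. Then*
$$\mathbb E_{\pi^*}[e(b_h)]\le\overline C\min\big\{3H\sqrt{SC}\,\varepsilon^\kappa,\ \gamma\sqrt{A\varepsilon/\xi}\big\}.$$

*Proof.* Deferred to §C.3. □

The second bound comes from (3.1). For the first, one could replace $b_h$ by a filter that reads only the last $\ell$ steps. This has bias $\rho^\ell$ and statistical error $\sqrt{C^\ell\varepsilon}$, and balancing them gives the suboptimal exponent $1/(2+2m)$.

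Lemma 4.2 gives more, since it bounds the *square root* of the filter error by $\rho^\ell$ in expectation. A bias as large as $\rho^\ell$ must then come from a rare event, and an error confined to a rare event is easier to detect. We exploit this at every window length.

Now work on the event of Lemma 5.1. Since $\theta^*\in\widehat\Theta$,
$$\mathcal J(\theta^*,\widehat\pi)\ge\inf_{\theta\in\widehat\Theta}\mathcal J(\theta,\widehat\pi)\ge\inf_{\theta\in\widehat\Theta}\mathcal J(\theta,\pi^*)-1/N.$$
Hence
$$\mathrm{Regret}(\widehat\pi)\le1/N+H\sup_{\theta\in\widehat\Theta}\|P_\theta^{\pi^*}-P_{\theta^*}^{\pi^*}\|_1.$$
Apply Lemma 5.2 with $D^2\le8\beta/N$, and then Lemma 5.3 with $\varepsilon=128\beta/N$. If $\beta\le N$, the terms $1/N$ and $2H\gamma D$ are absorbed by either term of the claimed minimum. If $\beta>N$, the theorem follows from $\mathrm{Regret}\le H$. □

## A. Wedge Potential

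### A.1. Proof of Lemma 4.1

The proof combines two classical tools: the negative type of the real line (Schoenberg, 1938) and Gaussian averaging (Marcinkiewicz & Zygmund, 1939).

Let $M_{ss'}=|f(s)g(s')-f(s')g(s)|$ and $E_o=\mathcal E_h(o|\cdot)\in\mathbb R^S$. Then $W(D_of,D_og)=E_o^\top ME_o$. If $M=0$ there is nothing to prove. Otherwise rescale $f$ so that $W(f,g)=\mathbf 1^\top M\mathbf 1=1$. Then $\nu=M\mathbf 1$ is a probability vector.

**Step 1: $\Sigma=\nu\nu^\top-M$ is positive semidefinite.** Let $n=f+g$ and $r_s=f(s)/n_s$, with $r_s=0$ if $n_s=0$. Then
$$M_{ss'}=n_sn_{s'}|r_s-r_{s'}|=n_sn_{s'}\int_0^1\big(\mathbb 1\{r_s>t\}-\mathbb 1\{r_{s'}>t\}\big)^2dt.$$
If $n^\top x=0$, expanding the square gives
$$x^\top Mx=-2\int_0^1\Big(\sum_sn_sx_s\mathbb 1\{r_s>t\}\Big)^2dt\le0.$$
For general $x$, apply this to $x-c\mathbf 1$ with $c=n^\top x/n^\top\mathbf 1$:
$$0\ge x^\top Mx-2c\,\nu^\top x+c^2\ge x^\top Mx-(\nu^\top x)^2.$$

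**Step 2: Gaussian averaging.** Let $Z\sim\mathcal N(0,\Sigma)$. Since $M_{ss}=0$, the variance of $Z_s$ is $\nu_s^2$. Therefore
$$\mathbb E\|Z\|_1=\sqrt{2/\pi},\qquad\mathbb E\|\mathbb O_hZ\|_1=\sqrt{2/\pi}\int\sqrt{E_o^\top\Sigma E_o}\,do.$$
Assumption 2.2 gives $\|Z\|_1\le\gamma\|\mathbb O_hZ\|_1$. Hence $\int\sqrt{E_o^\top\Sigma E_o}\,do\ge1/\gamma$.

**Step 3.** The planar vector $\big(\sqrt{E_o^\top ME_o},\sqrt{E_o^\top\Sigma E_o}\big)$ has length $\nu^\top E_o$, which integrates to one. By the triangle inequality in $\mathbb R^2$,
$$\Big(\int\sqrt{E_o^\top ME_o}\,do\Big)^2+\gamma^{-2}\le1.\qquad\square$$

### A.2. Proof of Lemma 4.2

$W(f,g)$ is the entrywise $\ell^1$ norm of $fg^\top-gf^\top$. For a column-stochastic matrix $T$, the map $X\mapsto TXT^\top$ does not increase this norm. Hence, for every action $a$,
$$W\big(B_h(o,a)f,B_h(o,a)g\big)\le W(D_of,D_og).$$
Take square roots, average over $a\sim\pi_h(\cdot|\tau_h,o)$, and integrate over $o$. Lemma 4.1 gives the case $\ell=1$. The general case follows by integrating out the steps of the window from last to first. □

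## B. Lower Bounds

Let
$$p=\frac{1+1/\gamma}2,\qquad z=\frac{1-p}p=\frac{\gamma-1}{\gamma+1}.$$
Then $\rho^2=4p(1-p)\ge z$.

### B.1. Construction

The state holds a hidden sign and a visible counter. The agent is paid to copy each noisy reading of the sign into the counter. The final reward depends on the sign only when the counter is zero. After a reset, a zero counter means that the two signs are exactly equally likely, so the episode is uninformative unless the agent has miscopied.

Fix an even $L\ge2$ and $\alpha\in(0,1/2]$. The two models are indexed by $\sigma\in\{\pm1\}$. Number the steps $0,\dots,L+1$, so that $H=L+2$.

**Spaces and emissions.** The states are $(x,k)\in\{-1,0,1\}\times\mathbb Z_{L+1}$, and $\mathcal A=\{-1,0,1\}$. At steps $0$ and $L+1$ the state is observed exactly. At steps $1,\dots,L$ the observation is $(y,k)$ with $y\sim P_x$, where
$$P_{\pm1}(y)=\frac{1\pm y/\gamma}2\quad(y=\pm1),\qquad P_0(\pm1)=\frac z2,\qquad P_0(0)=1-z.$$
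The point masses $\delta_y$ have the expansions
$$\delta_{\pm1}=\frac{1\pm\gamma}2P_1+\frac{1\mp\gamma}2P_{-1},\qquad\delta_0=\frac{P_0-\frac z2(P_1+P_{-1})}{1-z}.$$
The coefficient vectors have $\ell^1$ norms $\gamma$ and $(1+z)/(1-z)=\gamma$. So Assumption 2.2 holds, and Assumption 2.1 holds with $d=S=3(L+1)$.

**Transitions.** The initial state is $(0,0)$, and action $a_0$ leads to $(a_0,0)$. At a step $1\le t<L$, an action $a=\pm1$ moves $(x,k)$ to $(x,k+a)$. The action $0$ is a *reset*, which draws the next state from
$$\nu_t(0,k)=\frac1{2(L+1)},\qquad\nu_t(x,k)=\frac14\sum_{\substack{y\in\{\pm1\}^t\\ \sum_iy_i\equiv k}}\ \prod_{i=1}^tP_x(y_i)\quad(x=\pm1).$$
At step $L$, let $I=\mathbb 1\{a\ne0,\ k+a\equiv0\}$. The next state is the winning state $(1,0)$ with probability $(1+\sigma\alpha xI)/2$, and is $(-1,0)$ otherwise. Nothing else depends on $\sigma$.

**Rewards.** The reward is $0$ at step $0$, is $\mathbb 1\{a=y\}$ at steps $1,\dots,L$, and is the indicator of winning at step $L+1$.

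**Behavior policy.** At step $0$ it plays $0$ with probability $\xi$ and each sign with probability $(1-\xi)/2$. At steps $1,\dots,L$:

- If $y\ne0$, it plays $y$ with probability $1/C$, plays $-y$ with probability $\xi$, and otherwise resets.
- If $y=0$, it plays each sign with probability $\xi$, and otherwise resets.

At step $L+1$ the action is irrelevant, and we take both $\bar\pi$ and $\pi^*$ to be uniform.

A sum of $L$ signs vanishes modulo $L+1$ only if it equals zero. Call such a sequence *balanced*. Each balanced sequence has probability $(\rho/2)^L$ under both $P_1^{\otimes L}$ and $P_{-1}^{\otimes L}$. Their total probability is
$$G=\binom L{L/2}(\rho/2)^L,\qquad\rho^L/\sqrt{2L}\le G\le\rho^L.\tag{B.1}$$

**Optimal policy.** Call a policy *faithful* if it plays $a=y$ at steps $1,\dots,L$. Couple any policy with the faithful policy that has the same $a_0$, up to their first disagreement. On episodes with a disagreement, the former earns at most $L$ and the latter at least $L$. So the faithful policy is at least as good.

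Under faithful play, $\mathbb E[xI\,|\,a_0]=a_0G$, where $x$ is taken at step $L$. For $a_0=\pm1$ this is the definition of $G$. For $a_0=0$, a nonzero $x$ can arise only from a reset, and no further reset then occurs. By the definition of $\nu_t$, such a reset contributes $\frac14(G-G)=0$.

The faithful policy with $a_0=\sigma$ is therefore optimal, and every policy satisfies
$$\mathrm{Regret}_\sigma(\pi)\ge\tfrac12\alpha G\,\big(1-\sigma\,\mathbb E_\pi[a_0]\big).\tag{B.2}$$

**Coverage.** The restrictions on $\xi$ ensure that $\bar\pi\ge\xi$ and $\bar\pi\ge\pi^*/C$, so we may take $\lambda=\bar\pi$. They also ensure that $\bar\pi$ resets with probability at least $1/4$ after every observation at steps $1,\dots,L$.

For $1\le t<L$ it follows that $\mu_{t+1}^{\bar\pi}\ge\nu_t/4$, while $\mu_{t+1}^{\pi^*}\le4\nu_t$. At step $1$ the density ratio is at most $3$. At step $L+1$ each outcome has behavior probability at least $1/8$. So Assumption 4.3 holds with $\overline C=16$.

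### B.2. Information in One Episode

Let $\tau$ be the record of steps $0,\dots,L$. Its law does not depend on $\sigma$. Define $v(\tau)=\mathbb E[xI\,|\,\tau]$, so that the winning probability given $\tau$ is $(1+\sigma\alpha v)/2$.

**Lemma B.1.** *Let $\chi=C\xi/z^2$. If $\xi=0$ or $Cz\ge1$, then for any distribution of $a_0$,*
$$\mathbb E_{\bar\pi}[v^2]\le e^{L\chi}\big((\rho/C)^L+L^3\chi\rho^{2L}\big).$$

*Proof.* We split according to the last reset among steps $1,\dots,L$. A reset at step $L$ gives $v=0$.

**No reset.** Here $x=a_0$, so $v^2$ is the indicator that $a_0\ne0$ and $(a_1,\dots,a_L)$ is balanced. Given $x=\pm1$, an action $a=\pm1$ has probability
$$P_x(a)/C+\xi P_x(-a)\le(1+\chi)P_x(a)/C.$$
This case contributes at most $(1+\chi)^LC^{-L}G\le e^{L\chi}(\rho/C)^L$.

**Last reset at step $t<L$.** Let $n=L-t$. The record after the reset consists of the new counter $k$, the readings $y_{t+1},\dots,y_L$, and the actions $a_{t+1},\dots,a_L\in\{\pm1\}$.

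A reading $0$ reveals that $x=0$. So $v=0$ unless every reading is a sign and $k\equiv-\sum_{i>t}a_i$. Fix such a record, let $j$ be the number of $i>t$ with $a_i\ne y_i$, and set
$$\omega_x=\nu_t(x,k)\prod_{i>t}P_x(y_i).$$
The probability of a reset at $t$ followed by this record is at most $C^{-n}(C\xi)^j\sum_x\omega_x$. On this event, $v=(\omega_1-\omega_{-1})/\sum_x\omega_x$.

Let $J\le2^t$ count the sign sequences of length $t$ that complete $(a_{t+1},\dots,a_L)$ to a balanced sequence. By the definition of $\nu_t$,
$$\nu_t(x,k)\prod_{i>t}P_x(a_i)=\frac J4(\rho/2)^L\qquad\text{for both }x=\pm1.\tag{B.3}$$
If $j=0$, then (B.3) gives $\omega_1=\omega_{-1}$, and so $v=0$.

If $j\ge1$, each mismatch changes the product in (B.3) by a factor of at most $1/z$. Thus
$$0\le\omega_{\pm1}\le\tfrac14\,2^{-n}\rho^Lz^{-j},\qquad\omega_0=\frac{(z/2)^n}{2(L+1)}.$$
The record contributes at most
$$C^{-n}(C\xi)^j\,\frac{(\omega_1-\omega_{-1})^2}{\omega_0}\le\frac{L+1}8\,\rho^{2L}(2Cz)^{-n}\chi^j.$$
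There are $2^n\binom nj$ such records. Summing over $j\ge1$ gives at most
$$L\rho^{2L}(Cz)^{-n}\big((1+\chi)^n-1\big).$$
This is zero if $\xi=0$, and at most $L^2\chi e^{L\chi}\rho^{2L}$ if $Cz\ge1$. Summing over $t$ completes the proof. □

### B.3. Proof of Theorem 4.5(a)

The Hellinger affinity $\int\sqrt{PQ}$ between the two episode laws is
$$\mathbb E_{\bar\pi}\sqrt{1-\alpha^2v^2}\ge1-\alpha^2\mathbb E_{\bar\pi}[v^2].$$
Suppose that $N\alpha^2\mathbb E_{\bar\pi}[v^2]\le1/4$. Then the two dataset laws have affinity at least $3/4$. By Le Cam's inequality $\int\min\{P,Q\}\ge\frac12(\int\sqrt{PQ})^2$, their overlap is at least $1/4$. By (B.2), the two regrets of any policy sum to at least $\alpha G$. Hence
$$N\alpha^2\mathbb E_{\bar\pi}[v^2]\le\tfrac14\quad\Longrightarrow\quad\max_\sigma\mathbb E[\mathrm{Regret}_\sigma(\widehat\pi)]\ge\alpha G/8.\tag{B.4}$$

Let $L$ be the least positive even integer such that
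$$(\rho/C)^L\le\max\{1/N,\ \xi\rho^{2L}\}.$$
By minimality, or trivially when $L=2$,
$$(\rho/C)^{L-2}\ge1/N,\qquad\xi\le(C\rho)^{-(L-2)}.$$
Since $\rho/C=\rho^{1+2m}\le1/2$, the first inequality gives
$$L\le2+\log_2N,\qquad\rho^L\ge\rho^2N^{-1/(1+2m)}.$$
If $\xi>0$, then $C\rho>Cz\ge1$, so the second inequality bounds $L\chi$ by a constant depending only on $\gamma$ and $C$. If $\xi=0$, then $L\chi=0$. Lemma B.1 now gives $c_1=c_1(\gamma,C)\ge1$ such that
$$\mathbb E_{\bar\pi}[v^2]\le c_1L^3\max\{1/N,\ \xi\rho^{2L}\}.$$
Choose $\alpha^2=\min\{1,(\xi N\rho^{2L})^{-1}\}/(4c_1L^3)$. Then (B.4) applies. By (B.1), the expected regret is at least
$$\frac{\min\{\rho^L,(\xi N)^{-1/2}\}}{16\sqrt{2c_1}\,L^2},$$
which proves (a). □

### B.4. Proof of Theorem 4.5(b)

Set $\xi=0$ and change the construction in two places.

- The action $a_0$ draws $x=a_0$ with probability $3/4$, and $x=-a_0$ otherwise.
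- At step $L$, replace $xI$ by $g(x)\mathbb 1\{a\ne0,\ k+a\equiv L\}$, where $g(1)=z^L$, $g(0)=0$ and $g(-1)=-1$.

Since $L$ is even, only the all-ones sequence of $L$ signs has sum congruent to $L$. Its probabilities under $P_{1}^{\otimes L}$ and $P_{-1}^{\otimes L}$ satisfy
$$g(1)p^L+g(-1)(1-p)^L=0.$$
So a reset followed by faithful play again gives $v=0$.

Under faithful play, the new final term has mean $a_0G$, where now $G=(1-p)^L/2$. The arguments for optimality, coverage, (B.2) and (B.4) are unchanged.

Under $\bar\pi$, $v$ is nonzero only when there is no reset and every reading equals $1$. Given $a_0$, this event has probability $C^{-L}Q$ for some $Q\ge p^L/4$, and on it $|v|=G/Q$. Hence
$$\mathbb E_{\bar\pi}[v^2]\le\Big(\frac{(1-p)^2}{Cp}\Big)^L=(1-p)^{(2+m')L}.$$
Let $L$ be the least positive even integer for which this is at most $1/N$. Then $L\le2+\log_2N$. With $\alpha=1/2$, (B.4) gives expected regret at least
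$$(1-p)^L/32\ge(1-p)^2N^{-1/(2+m')}/32.\qquad\square$$

### B.5. Proof of Proposition 4.7

Start from §B.1 and include the reading in the state, which becomes $(x,k,y)$. Each transition first draws $(x',k')$ and then draws $y'\sim P_{x'}$. The initial state is extended in the same way. The observation is the same as before, and is now a deterministic function of the state.

All transitions lie in the span of the densities $\psi_{x,k}=\delta_{(x,k)}\otimes P_x$. To invert the emission on this span, apply the old inverse and use the result as coefficients of $\psi$. This operator has norm at most $\gamma$. Use indicator features for the observations and for the state-action pairs.

At steps $1,\dots,L$, let action $1$ have the effect and reward of the old action $y$. Let the other two actions act as resets. Every policy in the new model can be simulated in the old one, and faithful play is still available, so (B.2) holds.

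The uniform policy induces the old behavior policy with $C=3$ and $\xi=0$, except for the distribution of $a_0$. Lemma B.1 does not depend on that distribution, and the density ratio at step $1$ is $3$. The argument of §B.3 therefore applies. □

## C. Proofs for Lemmas in §5

### C.1. Proof of Lemma 5.1

We follow the usual likelihood argument (Zhang, 2006; Liu et al., 2022). Let $\mathcal G$ be the finite family in Lemma D.1, so that $\log(2|\mathcal G|/\delta)\le\beta-1$. Write $P_*=P_{\theta^*}^{\bar\pi}$. For $\tilde p\in\mathcal G$, let
$$\widetilde P=\bar\pi\tilde p,\qquad\Lambda(\tilde p)=\sum_n\log\frac{\tilde p(\tau^n)}{p_{\theta^*}(\tau^n)}.$$
Since $\int\widetilde P\le1+1/N$,
$$\mathbb E\,e^{\Lambda}\le e,\qquad\mathbb E\,e^{\Lambda/2}=\Big(\int\sqrt{\widetilde PP_*}\Big)^N\le\exp\Big(\frac12-\frac N2\mathsf H^2(\widetilde P,P_*)\Big).$$
By Markov's inequality and a union bound, with probability at least $1-\delta$ every $\tilde p\in\mathcal G$ satisfies
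$$\Lambda(\tilde p)\le\beta,\qquad\Lambda(\tilde p)\le2\beta-N\mathsf H^2(\widetilde P,P_*).$$
Each $p_\theta$ is dominated by some $\tilde p\in\mathcal G$, so the first inequality gives $\theta^*\in\widehat\Theta$.

If $\theta\in\widehat\Theta$ and $\tilde p\ge p_\theta$, then $\Lambda(\tilde p)\ge-\beta$. The second inequality then gives $\mathsf H^2(\widetilde P,P_*)\le3\beta/N$. Also,
$$\mathsf H^2(\widetilde P,P_\theta^{\bar\pi})\le\int(\widetilde P-P_\theta^{\bar\pi})\le1/N.$$
The triangle inequality and $(\sqrt{3\beta}+1)^2\le8\beta$ finish the proof. □

### C.2. Proof of Lemma 5.2

Let $K_h=\mathbb U_h^\theta\mathbb O_h$. Then $\|K_hf\|_1\le\gamma\|f\|_1$ and $K_{H+1}=1$. Define
$$\Delta_h(o,a)=K_{h+1}B_h(o,a)-B_h^\theta(o,a)K_h,\qquad e_h(f)=\frac1{2\gamma}\sum_a\int\lambda_h(a|o)\,\|\Delta_h(o,a)f\|_1\,do.$$
Since $\lambda_h\le\bar\pi_h$, (2.1) shows that $e_h$ is normalized.

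**Error under $\pi^*$.** Along an episode, suppressing the arguments $(o_h,a_h)$, we have the telescoping identity
$$p_{\theta^*}-p_\theta=B_H^\theta\cdots B_1^\theta(K_1\mu_1-\mu_1^\theta)+\sum_{h\in[H]}B_H^\theta\cdots B_{h+1}^\theta\,\Delta_h\,B_{h-1}\cdots B_1\mu_1.$$
Take absolute values, multiply by $\pi^*(\tau)$ and integrate. Use (2.1) for the steps after $h$, and $\pi_h^*\le C\lambda_h$ at step $h$. This gives
$$\|P_\theta^{\pi^*}-P_{\theta^*}^{\pi^*}\|_1\le\|K_1\mu_1-\mu_1^\theta\|_1+2\gamma C\sum_h\mathbb E_{\pi^*}[e_h(b_h)].$$
The first term equals $\|\mathbb U_1^\theta(\mathbb O_1\mu_1-\mathbb O_1^\theta\mu_1^\theta)\|_1$, which is at most $2\gamma D$ by Lemma D.2.

**Error under $\bar\pi$.** Let $b_h^\theta$ be the belief in model $\theta$, chosen arbitrarily on histories to which $\theta$ gives zero density. Because $\mathbb U^\theta\mathbb O^\theta=I$,
$$\Delta_hb_h=\mathbb U_{h+1}^\theta\big(\mathbb O_{h+1}B_hb_h-\mathbb O_{h+1}^\theta B_h^\theta b_h^\theta\big)-B_h^\theta\mathbb U_h^\theta\big(\mathbb O_hb_h-\mathbb O_h^\theta b_h^\theta\big).$$
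After multiplication by $\bar\pi_h$, the first bracket is the difference between the two conditional densities of $(o_h,a_h,o_{h+1})$ given $\tau_h$. When $h=H$, the variable $o_{h+1}$ is absent. The second bracket is the corresponding difference for $o_h$.

By $\lambda_h\le\bar\pi_h$, Assumption 2.2 and (2.1),
$$e_h(b_h)\le\big\|P_{\theta^*}^{\bar\pi}(\cdot|\tau_h)-P_\theta^{\bar\pi}(\cdot|\tau_h)\big\|_1.$$
Lemma D.2 gives $\mathbb E_{\bar\pi}[e_h(b_h)^2]\le16D^2$. □

### C.3. Proof of Lemma 5.3

Let $X=e(b_h)\in[0,1]$. We may assume $\varepsilon\le1$, since otherwise both bounds are trivial.

**Step 1: what the data control.** For $f\ge0$, let $F(f)=e(f)^2/\|f\|_1$, with $F(0)=0$. For a random $f\ge0$, convexity of $e$ and Cauchy–Schwarz give
$$e(\mathbb Ef)^2\le(\mathbb E\,e(f))^2\le\mathbb E[F(f)]\,\|\mathbb Ef\|_1.$$
That is, $F(\mathbb Ef)\le\mathbb EF(f)$.

Fix $t\le h$ and put $q=\mu_t^{\bar\pi}=\mathbb E_{\bar\pi}b_t$. Let $w$ range over windows from step $t$ to step $h-1$. For any function $\phi$ with $0\le\phi(w)\le\bar\pi(w|\tau_t)$ for all $\tau_t$,
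$$\varepsilon\ge\mathbb E_{\bar\pi}\int\bar\pi(w|\tau_t)F(B_wb_t)\,dw\ge\int\phi(w)F(B_wq)\,dw.\tag{C.1}$$

**Step 2: the bound with exploration.** If $h=1$, then $b_1$ is deterministic and $X\le\sqrt\varepsilon$. Otherwise take $t=h-1$. The belief $b_h$ is the conditional mean of $\mathcal T_t(\cdot|s_t,a_t)$ given $\tau_h$. By convexity, latent coverage and (3.1),
$$\mathbb E_{\pi^*}X\le\overline C\sum_{s,a}q(s)\,e\big(\mathcal T_t(\cdot|s,a)\big)\le\overline C\gamma\sum_a\int e\big(B_t(o,a)q\big)\,do.$$
We have $\sum_a\int\|B_t(o,a)q\|_1do=A$. By Cauchy–Schwarz and (C.1) with $\phi=\xi$, the right side is at most $\overline C\gamma\sqrt{A\varepsilon/\xi}$.

**Step 3: window filters.** From now on, expectations are under $\pi^*$. For $\ell\ge0$, take $t=\max\{h-\ell,1\}$ and $q=\mu_t^{\bar\pi}$, and define
$$b^{(\ell)}=B_wq/\|B_wq\|_1,\qquad X_\ell=e(b^{(\ell)}).$$
For $\ell\ge h-1$ we have $q=\mu_1$, and so $X_\ell=X$. We claim that for all $\ell\ge0$,
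$$\mathbb EX_\ell^2\le\overline CC^\ell\varepsilon,\qquad\mathbb E|X-X_\ell|^{1/2}\le\sqrt{2S\overline C}\,\rho^\ell.\tag{C.2}$$

For the first claim, let $\lambda(w)=\prod_i\lambda_i(a_i|o_i)$. The density of $w$ under $\pi^*$ is
$$\mathbb E\big[\pi^*(w|\tau_t)\|B_wb_t\|_1\big]\le C^\ell\lambda(w)\|B_w\mu_t^{\pi^*}\|_1\le\overline CC^\ell\lambda(w)\|B_wq\|_1.$$
In particular, $b^{(\ell)}$ is almost surely well defined. The claim follows from (C.1) with $\phi=\lambda$.

For the second claim, we may assume $\ell<h-1$. Let $R=\max_{s:q(s)>0}b_t(s)/q(s)$. By latent coverage, $b_t\le Rq$ almost surely, and
$$\mathbb ER\le\sum_{s:q(s)>0}\mu_t^{\pi^*}(s)/q(s)\le S\overline C.$$
Homogeneity of $W$ and (4.1) give
$$W(B_wb_t,B_wq)\ge\|B_wb_t\|_1\,\|B_wq\|_1\,\|b_h-b^{(\ell)}\|_1\ge R^{-1}\|B_wb_t\|_1^2\,|X-X_\ell|.$$
By Lemma 4.2,
$$\mathbb E\big[|X-X_\ell|^{1/2}\,\big|\,\tau_t\big]\le\sqrt R\int\pi^*(w|\tau_t)\sqrt{W(B_wb_t,B_wq)}\,dw\le\sqrt{2R}\,\rho^\ell.$$
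Jensen's inequality completes the proof of (C.2).

**Step 4: interpolation.** Let $Y_\ell=|X_{\ell+1}-X_\ell|$, which vanishes for $\ell\ge h-1$. By (C.2),
$$\mathbb EY_\ell^{1/2}\le2\sqrt{2S\overline C}\,\rho^\ell,\qquad\mathbb EY_\ell^2\le2\overline CC^{\ell+1}\varepsilon.$$
Put $\Gamma=\overline C\sqrt{SC}\ge1$. Hölder's inequality and $C=\rho^{-2m}$ give
$$\mathbb EY_\ell\le\big(\mathbb EY_\ell^{1/2}\big)^{2/3}\big(\mathbb EY_\ell^2\big)^{1/3}\le3\Gamma\big(\rho^{2(1-m)\ell}\varepsilon\big)^{1/3}.\tag{C.3}$$

*Case $m\ge1$.* Here $(1+2m)\kappa=1$. Let $L\ge0$ be the least integer with $\rho^L\le\varepsilon^\kappa$. For $\ell<L$,
$$\rho^{2(1-m)\ell}\varepsilon\le\varepsilon^{1+2(1-m)\kappa}=\varepsilon^{3\kappa}.$$
Since $|X-X_L|\le1$, it is at most its square root. By (C.2) and (C.3),
$$\mathbb EX\le\mathbb EX_0+\sum_{\ell<L}\mathbb EY_\ell+\mathbb E|X-X_L|\le\big(1+3(h-1)+\sqrt2\big)\Gamma\varepsilon^\kappa\le3H\Gamma\varepsilon^\kappa.$$

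*Case $m<1$.* Here $(2+m)\kappa=1$. Let $L\ge0$ be the least integer with $\rho^{2L}\le\varepsilon^\kappa$. Then $C^L\le C\varepsilon^{-m\kappa}$, so (C.2) gives $\mathbb EX_L\le\Gamma\varepsilon^\kappa$. For $\ell\ge L$,
$$\rho^{2(1-m)\ell}\varepsilon\le\varepsilon^{1+(1-m)\kappa}=\varepsilon^{3\kappa}.$$
By (C.3),
$$\mathbb EX\le\mathbb EX_L+\sum_{\ell\ge L}\mathbb EY_\ell\le3H\Gamma\varepsilon^\kappa.\qquad\square$$

## D. Auxiliary Lemmas

**Lemma D.1.** *There is a family $\mathcal G$ with $\log|\mathcal G|\le HS(SA+d)\log(18HdN)$ such that every $p_\theta$ is dominated by some $\tilde p\in\mathcal G$, and $\int\pi(\tau)\tilde p(\tau)\,d\tau\le1+1/N$ for every $\tilde p\in\mathcal G$ and every policy $\pi$.*

*Proof.* By Auerbach's lemma, the span in Assumption 2.1 has a basis of at most $d$ functions $g_j$ such that $\|g_j\|_1=1$ and $\max_j|c_j|\le\|\sum_jc_jg_j\|_1$ for all coefficients $c_j$. Each emission density therefore has coefficients in $[-1,1]$.

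Let $\zeta=1/(6HdN)$. Round each coefficient to the nearest multiple $\tilde c_j$ of $\zeta$, and replace the density by $\sum_j(\tilde c_jg_j+\zeta|g_j|)$. This function dominates the density and has mass at most $1+2d\zeta$.

Round the initial and transition probabilities up to multiples of $\zeta$. Each of these distributions then has mass at most $1+S\zeta\le1+d\zeta$.

Let $\tilde p$ be the likelihood computed from the rounded kernels. Then $\tilde p\ge p_\theta$, and its mass under any policy is at most $e^{3Hd\zeta}\le1+1/N$. There are at most $HS(SA+d)$ rounded numbers, each taking at most $3/\zeta$ values. □

**Lemma D.2.** *For probability distributions $P,Q$ of a pair $(X,Y)$,*
$$\|P-Q\|_1\le2\mathsf H(P,Q),\qquad\mathbb E_{X\sim P}\|P_{Y|X}-Q_{Y|X}\|_1^2\le16\mathsf H^2(P,Q).$$

*Proof.* The first inequality is Cauchy–Schwarz. It bounds the left side of the second by $4\mathsf H^2(P,P_XQ_{Y|X})$. By the triangle and data-processing inequalities,
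$$\mathsf H(P,P_XQ_{Y|X})\le\mathsf H(P,Q)+\mathsf H(Q_X,P_X)\le2\mathsf H(P,Q).\qquad\square$$
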